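# A Critical Dimension for Inference in Semiparametric CAViaR Models over Barron's Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network sieves estimate functions in Barron's class faster than $n^{-1/4}$ in every fixed dimension, which is the usual reason to expect root-$n$ inference on an accompanying coefficient. We examine this expectation for the Value-at-Risk recursion $q_t=\beta q_{t-1}+\phi(X_{t-1})$. We assume that $\beta\ge0$ is bounded away from one and that $\phi$ lies in a Barron ball, separated from the constants. The $d$ inputs have a conditional density bounded above and below. Returns have an $s$-Hölder conditional density, $s\ge1$, bounded below at the quantile. Neither stationarity nor mixing is required. When the fixed constant in these conditions is large enough, the minimax exponent for $\beta$ is
$$\min\Big\{\frac12,\ \frac{(4s+1)(d+2)}{4(2s+1)d+4}\Big\}.$$
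For $d<8s$ we construct a root-$n$ estimator that is uniformly asymptotically normal. For $d>8s$ no estimator is uniformly root-$n$ consistent. With Lipschitz densities the critical dimension is therefore eight. Above the critical dimension, stationarity and geometric mixing strictly raise the exponent but leave it below $1/2$.

**Keywords:** Value-at-Risk, CAViaR, Neural Networks, Semiparametric Estimation, Minimax Rates, Serial Dependence

## 1 Introduction

Risk models are used both to forecast and to measure how long a shock lasts. The CAViaR model of Engle and Manganelli (2004) does both by letting a conditional quantile depend on its own past and on recent news, while the rest of the return distribution remains unspecified. When news has many components, its effect is hard to parametrize, and neural networks are a natural choice. For the class of Barron (1993), Chen and White (1999) and Chen, Racine and Swanson (2001) obtain the sieve rate $(n/\log n)^{-(d+2)/(4d+4)}$. This is faster than the familiar semiparametric threshold $n^{-1/4}$ for every $d$.

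Ratz (2022) extends this rate to ReLU networks and states root-$n$ normality for the linear part of a mean regression. That article then introduces the recursion studied here and reports standard errors for $\beta$, without a theory for the quantile case. Its guiding question is when networks overcome high dimension. We answer that question for inference on $\beta$.

Existing results address other parts of the problem. Linton and Mammen (2005) treat semiparametric volatility models with scalar news, and Deng, Shen and Chan (2026) obtain rates for neural GARCH recursions. Sieve inference for time series (Chen, Liao and Sun, 2014; Chen, Liao and Wang, 2022) uses weak dependence and approximation conditions on a Riesz representer. For independent data, Belloni, Chernozhukov and Kato (2019) and Zhong and Wang (2021) give sufficient conditions for inference in partially linear quantile models. In mean regression, restrictions on the representer can be removed (Bradic et al., 2019; Hirshberg and Wager, 2021; Gu et al., 2026; Gu, 2026). The difficulty in CAViaR is that the moments to be balanced contain the conditional density at the quantile. That density is an unknown function of the entire past, and it cannot be estimated consistently.

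We determine the minimax exponent for $\beta$ in every dimension under the assumptions summarized in the abstract. It drops below $1/2$ exactly when $d>8s$. In that range serial dependence also has a polynomial cost, although the exceedances of the true Value-at-Risk are always independent. Lin et al. (2023) show that adaptively chosen regressors can slow the estimation of a linear coefficient. In our lower bound the inputs are independent and uniform, and only the shape of the return distribution reacts to the past.

Section 2 presents the model, the estimator and the theorems. Section 3 draws the consequence for significance tests, and Section 4 concludes. All proofs are in the Appendix.

## 2 Formalization of the Estimation

### 2.1 Semiparametric CAViaR

Fix known constants $\alpha\in(0,1)$, $d\ge1$, $s\ge1$ and $M\ge2$. The Barron ball $\mathcal B$ consists of the functions $\int a\,d\nu(a)$ on $[0,1]^d$, where $\nu$ is a signed measure of total variation at most $M$ on the *atoms*
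$$a(x)=\frac{\cos(\omega'x+\vartheta)}{1+|\omega|}.$$
We observe inputs $X_0,\dots,X_{n-1}$ and returns $Y_1,\dots,Y_n$, adapted to a filtration $(\mathcal F_t)$.

**Assumption 2.1 (Recursion).** $\mathbb P(Y_t\le q_t\mid\mathcal F_{t-1})=\alpha$, where
$$q_t=\beta q_{t-1}+\phi(X_{t-1})$$
and $q_0$ is $\mathcal F_0$-measurable with $|q_0|\le M^2$. The parameter $\theta=(\beta,\phi)$ lies in the set $\Theta$ defined by $0\le\beta\le1-1/M$, $\phi\in\mathcal B$ and $\inf_{c\in\mathbb R}\|\phi-c\|_1\ge1/M$.

**Assumption 2.2 (Inputs).** Given $\mathcal F_{t-1}$, $X_t$ has a density on $[0,1]^d$ with values in $[1/M,M]$.

**Assumption 2.3 (Returns).** Given $\mathcal F_{t-1}$, $Y_t-q_t$ has a density $f_t$ with $f_t(0)\ge1/M$. Its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$. The last of them is Hölder of order $s+1-\lceil s\rceil$ with constant $M$.

The case $s=1$ is the customary Lipschitz condition. Separation from the constants identifies $\beta$. The input $X_t$ may contain a transformation of $Y_t$, but Assumption 2.2 excludes stacking several lags of one variable in $X_t$.

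Let $\mathcal M$ be the class of laws satisfying these assumptions. Let $\mathcal M_{\rm mix}\subset\mathcal M$ contain the strictly stationary processes $(X_t,Y_t)_{t\in\mathbb Z}$ that satisfy them for the natural filtration and whose absolute regularity ($\beta$-mixing) coefficient at lag $k$ is at most $Me^{-k/M}$.

**Definition 2.1 (Minimax exponent).** For a class $\mathcal C$, let $\tau(\mathcal C)$ be the supremum of all $\tau$ for which some estimator satisfies $\sup_{P\in\mathcal C}P(|\hat\beta-\beta|>n^{-\tau})\to0$.

### 2.2 A Balanced One-Step Estimator

We view $\theta$, and any direction $g=(g_0,g_1)$, as a function on the cube with one extra point of mass one. Thus $\|g\|_p^p=|g_0|^p+\int|g_1|^p$. The *cells* of level $j$ are the extra point and the dyadic cubes of side $2^{-j}$. Let $P_j$ average over these cells, and put $P_j^\perp=I-P_j$. For a resolution $K=2^J$, set
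$$Q_0=P_0,\qquad Q_j=P_j-P_{j-1}\quad(1\le j\le J),\qquad Q_{J+1}=P_J^\perp .$$

The sample is cut into a fixed number of *stretches* of equal length $n_1\asymp n$, each preceded by a gap of length $\lceil\log^2n\rceil$. Each stage of the estimator uses new stretches. Put
$$q_t(\theta)=\sum_{i=0}^{m-2}\beta^i\phi(X_{t-1-i}),$$
where $m\asymp\log n$ is so large that $|q_t-q_t(\theta)|\le n^{-2}$ for $t\ge m$.

Given a pilot $\tilde\theta\in\Theta$, let $Z_tg$ be the derivative of $q_t(\cdot)$ at $\tilde\theta$ in direction $g$. Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. For bandwidths $b_0\le\dots\le b_{J+1}=b$, define
$$H_t=\alpha-1\{Y_t\le q_t(\tilde\theta)\},\qquad \hat f_t(b)=\frac1b\,\mathcal K\Big(\frac{Y_t-q_t(\tilde\theta)}b\Big),\qquad A_tg=\sum_{j=0}^{J+1}\hat f_t(b_j)\,Z_tQ_jg .$$
The term $\hat f_t$ is the kernel weight of Powell (1991). The estimator is
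$$\hat\beta=\tilde\beta+\frac1{n_1}\sum_tw_tH_t. \tag{2.1}$$
The predictable weights $w_t$ are constructed in Lemma A.4 so that $n_1^{-1}\sum_tw_tA_tg$ is close to $g_0$.

Three quantities explain the rate. Almost exact balance over the cells is possible when $K^d$ is smaller than $nb$. The part of $\phi$ below that resolution leaves an imbalance of order $K^{-1}(nb)^{-1/2}$. Smoothing causes a bias of order $b^sK^{-1/2}n^{-1/4}$. Equating the two errors at $K^d=nb$ gives
$$\gamma_*=\frac{d+2}{2(2s+1)d+2},\qquad b_*=n^{-\gamma_*},\qquad K_*=(nb_*)^{1/d}=n^{-1/2}b_*^{-2s-1}. \tag{2.2}$$
Both errors then equal
$$\delta_*=b_*^{2s+1/2}=n^{-\tau_*},\qquad \tau_*=\frac{(4s+1)(d+2)}{4(2s+1)d+4}.$$
Note that $\tau_*<1/2$ if and only if $d>8s$.

### 2.3 Asymptotic Properties

#### 2.3.1 Convergence of the Parametric Part

The constant $M_0=M_0(\alpha,d,s)$ below only ensures that the classes contain the laws used in the lower bounds. The upper bounds hold for every $M$.

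**Theorem 2.1 (Minimax exponent).** For $M\ge M_0$, $\ \tau(\mathcal M)=\min\{1/2,\tau_*\}$.

**Theorem 2.2 (Normality below the critical dimension).** If $d<8s$, there are an estimator $\hat\beta$ and a constant $\varsigma$, computable from $(\alpha,d,s,M)$, such that
$$\sup_{P\in\mathcal M}\ \sup_{x\in\mathbb R}\ \big|P\{\sqrt n(\hat\beta-\beta)\le\varsigma x\}-\Phi(x)\big|\to0 .$$

For Lipschitz densities the exponent is $1/2$ up to $d=8$ and $5(d+2)/(12d+4)$ afterwards. It decreases to $5/12$ as $d$ grows.

#### 2.3.2 Convergence of the Nonparametric Part

Write $x\lessapprox y$ for $x\le C(\log n)^Cy$, and put $r=n^{-(d+2)/(4d+4)}$. Theorem 2.1 needs a pilot whose error is controlled at each scale separately.

**Proposition 2.3 (Pilot).** There is an estimator $\tilde\theta\in\Theta$ such that, with probability tending to one uniformly over $\mathcal M$,
$$\|\tilde\theta-\theta\|_2\lessapprox r,\qquad \|P_j^\perp(\tilde\theta-\theta)\|_1\lessapprox2^{-j/2}n^{-1/4}\quad\text{whenever }1\le2^j\le K_1:=n^{1/\max(8,d)}.$$

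The upper bounds use only that the atoms are bounded, are Lipschitz and have uniform nets of polynomial size. ReLU units with bounded weights may therefore be added to the atoms without changing any of the results.

### 2.4 Comparison to Mixing Processes

**Theorem 2.4 (The cost of serial dependence).** For $d>8s$ and $M\ge M_0$,
$$\tau(\mathcal M)<\tau(\mathcal M_{\rm mix})\le\tau^\circ:=\frac{(4s+1)(d+4)}{4(2s+1)(d+2)}<\frac12 .$$

The two classes thus share the critical dimension and have different exponents above it. The numerical gap is small, but it shows that a mixing assumption changes what can be estimated. Under mixing, a noisy estimate from one period can correct the bias in a later period. Without mixing, later return densities can depend on that same noise and cancel the correction.

## 3 Testing for Persistence in Value-at-Risk

Ratz (2022) uses the significance of $\beta$ to assess whether volatility clustering extends to the tails. For $d<8s$, Theorem 2.2 gives a test with uniformly correct asymptotic size. For $d>8s$, the lower bounds give the following result.

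**Corollary 3.1.** Let $d>8s$, $M\ge M_0$ and $\tau>\tau_*$. There are laws $P_n\in\mathcal M$ with independent uniform inputs, i.i.d. errors from a fixed smooth density, a fixed $\phi$ and $\beta\ge n^{-\tau}$, such that every test of $\beta=0$ has power at $P_n$ at most its size over $\mathcal M$ plus $o(1)$. For $\tau>\tau^\circ$, the same holds with $\mathcal M_{\rm mix}$ in place of $\mathcal M$.

In both cases we may take $\tau<1/2$. Suppose a $t$-test has estimation error and standard error of order $n^{-1/2}$ along these well-behaved laws. Its power at $P_n$ then tends to one, and so its size tends to one as well.

## 4 Conclusion

Under Assumptions 2.1–2.3, the news function can be estimated faster than $n^{-1/4}$ in every fixed dimension. Uniform root-$n$ inference on persistence is nevertheless impossible above dimension $8s$, even for geometrically mixing data. Below that dimension it is possible without stationarity or mixing.

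Some questions remain open. For $d\ge8s$ we determine the exponent but not the subpolynomial factors, and the exponent under mixing is only bracketed. The lower bounds concern uniform performance and do not exclude a limit theorem at a fixed law. Finally, the estimator is a theoretical construction: its pilot searches large nets, and we do not claim that its variance is efficient.

## Appendix

### A.1 Preliminaries

Constants may depend on $\alpha,d,s,M$ and on fixed tuning exponents, and $n$ is large. All bounds are uniform over the class in question. Write $\mathbb E_{t-1}=\mathbb E[\cdot\mid\mathcal F_{t-1}]$ and $\mathbb E_t^*=\mathbb E[\cdot\mid\mathcal F_{t-m}]$.

We use Freedman's inequality (Tropp, 2011). Consider a martingale of symmetric $N\times N$ matrices started at zero, with increments of norm at most $A$ and predictable variation of norm at most $v$. The probability that its norm ever reaches $x$ is at most $2N\exp\{-x^2/(2v+2Ax/3)\}$.

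Suppose $\xi_t$ is adapted, $|\xi_t|\le A$ and $\mathbb E_t^*\xi_t^2\le v$. Applying the scalar case to each residue class modulo $m$ gives, with probability at least $1-2me^{-u}$,
$$\Big|\frac1{n_1}\sum_t(\xi_t-\mathbb E_t^*\xi_t)\Big|\lessapprox\sqrt{vu/n}+Au/n. \tag{A.1}$$

For $\theta,\theta'\in\Theta$ put $d_i=\sum_{l=0}^{i-1}\beta^l\beta'^{\,i-1-l}$ and
$$D_t=\sum_{i=1}^{m-2}d_i\phi(X_{t-1-i}),\qquad Z_t^{\theta,\theta'}g=g_0D_t+\sum_{i=0}^{m-2}\beta'^{\,i}g_1(X_{t-1-i}).$$
Then $q_t(\theta')-q_t(\theta)=Z_t^{\theta,\theta'}(\theta'-\theta)$ and $Z_t=Z_t^{\tilde\theta,\tilde\theta}$.

**Lemma A.1.** We have $|Z_t^{\theta,\theta'}g|\le C\|g\|_\infty$, and $(\mathbb E_t^*|Z_t^{\theta,\theta'}g|^p)^{1/p}\asymp\|g\|_p$ for $p=1,2$.

*Proof.* The upper bounds follow from summability of the coefficients and Assumption 2.2.

For the lower bound, call the conditional norm $z$. Given $\mathcal F_{t-2}$, only $g_1(X_{t-1})$ is random. Hence $\|g_1-c_1\|_p\le Cz$ for some number $c_1$. By the triangle inequality, $g_0D_t+c_1\sum_i\beta'^{\,i}$ has conditional norm at most $Cz$. Given $\mathcal F_{t-3}$, its only random term is $g_0\phi(X_{t-2})$. Since $\phi$ is separated from the constants, $|g_0|\le Cz$. Finally $\sum_i\beta'^{\,i}\ge1$ gives $|c_1|\le Cz$. ∎

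The atoms are bounded by one and are 1-Lipschitz. Those with $|\omega|>n^2$ are within $n^{-2}$ of zero. A grid in $(\omega,\vartheta)$, together with zero, therefore gives a symmetric uniform $n^{-2}$-net $\mathcal A$ of size at most $n^C$. Also $\|P_j^\perp a\|_\infty\le\sqrt d\,2^{-j}$ for each $a\in\mathcal A$.

**Lemma A.2.** For $\eta\ge1/n$, the set $P_j^\perp\mathcal B$ has an $L_2$ $\eta$-net of log-size at most $C\{1+(2^j\eta)^{-2}\}\log n$. The set $\Theta$ contains an $L_2$ $Cr$-net of itself of log-size at most $Cnr^2\log n$.

*Proof.* This is Maurey's sampling argument. A convex combination of elements of $MP_j^\perp\mathcal A$ is approximated by the average of $k$ independent draws with root mean square error at most $C2^{-j}k^{-1/2}$. There are at most $|\mathcal A|^k$ such averages, which proves the first claim.

For the second, take $2^j\asymp n^{1/(2d+2)}$ and also discretize $\beta$ and the $2^{jd}$ cell averages. Both $2^{jd}$ and $(2^jr)^{-2}$ are of order $nr^2$. Doubling the radius moves the centres into $\Theta$. ∎

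### A.2 The Balancing Weights

In this subsection we condition on a pilot $\tilde\theta\in\Theta$ from earlier stretches, and suppose that $h=\theta-\tilde\theta$ satisfies $\|h\|_2\lessapprox r$. We call the tuning *admissible* if, for a fixed $c>0$,
$$K\le n,\qquad n^{-1/3}\le b_0\le\dots\le b_{J+1}=b\le n^{-c},\qquad b_j\ge2^{(j-J-1)/2}b .$$

Since $h_1$ is bounded and Lipschitz, $\|h\|_\infty\le C\|h\|_2^{2/(d+2)}$. For $e_t=q_t-q_t(\tilde\theta)$, Lemma A.1 and a comparison of $Z_t^{\tilde\theta,\theta}$ with $Z_t$ give
$$|e_t|\lessapprox n^{-1/(2d+2)},\qquad \mathbb E_t^*e_t^2\lessapprox r^2,\qquad \mathbb E_t^*(e_t-Z_th)^2\lessapprox r^4. \tag{A.2}$$
In particular $\bar f_t=f_t(-e_t)$ lies in $[1/(2M),M]$. Assumption 2.3 gives $\mathbb E_{t-1}\hat f_t(b)=\bar f_t+O(b^s)$ and $\mathbb E_{t-1}\hat f_t(b)^2\le C/b$. Therefore
$$\mathbb E_{t-1}H_t=\bar f_te_t+O(e_t^2),\qquad \mathbb E_{t-1}A_tg=\bar f_tZ_tg+O\Big(\sum_jb_j^s|Z_tQ_jg|\Big), \tag{A.3}$$
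$$\{\mathbb E_t^*(A_tg)^2\}^{1/2}\le C\sum_jb_j^{-1/2}\|Q_jg\|_2,\qquad |A_tg|\le C\sum_jb_j^{-1}\|Q_jg\|_\infty. \tag{A.4}$$

Let $H_t^0=\alpha-1\{Y_t\le q_t\}$. This is a martingale difference with conditional variance $\alpha(1-\alpha)$.

**Lemma A.3 (Linearization).** Let the tuning be admissible, let $w_t$ be bounded and predictable, and let $u\ge\log^2n$. With probability at least $1-e^{-u/2}$,
$$\Big|\frac1{n_1}\sum_tw_t(H_t-H_t^0-A_th)\Big|\lessapprox r^2+\sum_jb_j^s\|Q_jh\|_1+n^{-1/12}\sqrt{\frac un}+\frac u{nb_0}.$$

*Proof.* Call the summand $\xi_t$. By (A.2) and (A.3), $|\mathbb E_t^*\xi_t|\lessapprox r^2+\sum_jb_j^s\|Q_jh\|_1$. Since $\mathbb E_{t-1}(H_t-H_t^0)^2\le M|e_t|$, (A.4) gives $\mathbb E_t^*\xi_t^2\lessapprox r+r^2/b_0\le2n^{-1/6}$ and $|\xi_t|\lessapprox1/b_0$. Apply (A.1). ∎

Predictable debiasing weights appear in Deshpande et al. (2018). Ours come from Blackwell approachability with an exponential potential; see Cesa-Bianchi and Lugosi (2006).

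**Lemma A.4 (Balancing).** Let the tuning be admissible, and suppose $u\ge\log^2n$ and $uK^d/(nb)\le n^{-c}$. Let $\ell$ be linear with $|\ell(g)|\le\|g\|_1$. There are predictable weights on a fixed number of stretches, computed from the data, such that with probability at least $1-e^{-u/2}$,
$$\Big|\ell(h)-\frac1{n_1}\sum_tw_tA_th\Big|\lessapprox\frac1K\sqrt{\frac u{nb}}+\frac1n .$$
They satisfy $|w_t|=L$ on the first stretch and $|w_t|\le Ln^{-c/3}$ on the others, where $L$ depends only on $M$.

*Proof.* Put $\operatorname{sgn}0=1$. We have $\|Q_jg\|_1\le2\|g\|_1$ and $(J+2)b^s\to0$. Hence (A.3) and Lemma A.1 give an $L$ such that
$$\mathbb E_t^*[L\operatorname{sgn}(Z_tg)A_tg]\ge\|g\|_1\quad\text{for every bounded }g. \tag{A.5}$$

Let $\mathcal D$ consist of the following functions and their negatives:
$$\sqrt{b/K^d}\;1_I/|I|\quad(I\text{ a cell of level }J),\qquad \sqrt b\,KP_J^\perp a\quad(a\in\mathcal A).$$
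For $v=1_I/|I|$ we have $\|Q_jv\|_2\le2^{jd/2}$, $\|Q_jv\|_\infty\le2^{jd}$ and $Q_{J+1}v=0$. On the second family only $Q_{J+1}$ is nonzero. Summing the geometric series in (A.4), we find that every $g\in\mathcal D$ satisfies
$$\|g\|_1\le C,\qquad \mathbb E_t^*(A_tg)^2\le C,\qquad |A_tg|\le C\sqrt{K^d/b}.$$

*One stretch.* Treat each residue class modulo $m$ separately. Starting from zero, let
$$S_t(g)=S_{t-m}(g)+\ell(g)-w_tA_tg .$$
Put $\eta=\sqrt{u/n}$. Let $\bar g_t$ be the average of $\mathcal D$ with weights proportional to $e^{\eta S_{t-m}(g)}$, and set $w_t=L\operatorname{sgn}(Z_t\bar g_t)$. Then $\bar g_t$ is $\mathcal F_{t-m}$-measurable and $w_t$ is predictable.

The increments of $\eta S_t(g)$ have absolute value at most one. For $\Gamma_t=\sum_{g\in\mathcal D}e^{\eta S_t(g)}$, the inequality $e^x\le1+x+x^2$ and (A.5) give
$$\mathbb E_t^*\Gamma_t\le\Gamma_{t-m}\big\{1+\eta\,\mathbb E_t^*[\ell(\bar g_t)-w_tA_t\bar g_t]+C\eta^2\big\}\le\Gamma_{t-m}(1+C\eta^2).$$
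By Markov's inequality, the final value of $\max_gS_t(g)$ is at most $C\sqrt{nu}$ with probability at least $1-e^{-u}$. Summing over the classes and using the symmetry of $\mathcal D$,
$$\max_{g\in\mathcal D}\Big|\ell(g)-\frac1{n_1}\sum_tw_tA_tg\Big|\le Cm\sqrt{u/n} \tag{A.6}$$
with probability at least $1-me^{-u}$.

*Iteration.* Put $\ell_0=\ell$ and $\epsilon=n^{-c/3}$. On stretch $i=0,1,\dots$, apply the construction to $\epsilon^{-i}\ell_i$ and multiply the weights by $\epsilon^i$. Let $\mathcal I_i=\ell_i-n_1^{-1}\sum_tw_tA_t$, with the sum over that stretch, and set $\ell_{i+1}=\mathcal I_i\circ P_J$.

Since $P_Jg=\sum_I(\int_Ig)1_I/|I|$, (A.6) gives
$$|\ell_{i+1}(g)|\le Cm\epsilon^i\sqrt{uK^d/(nb)}\,\|g\|_1\le\epsilon^{i+1}\|g\|_1 .$$
If this observable bound fails, replace $\ell_{i+1}$ by zero. After $k=\lceil3/c\rceil$ stretches, on the event that (A.6) holds on each, telescoping yields
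$$\ell(h)-\frac1{n_1}\sum_tw_tA_th=\ell_k(h)+\sum_{i<k}\mathcal I_i(P_J^\perp h).$$
The first term is $O(1/n)$. The function $P_J^\perp h$ is uniformly within $O(n^{-2})$ of $2M\operatorname{conv}(P_J^\perp\mathcal A)$. So (A.6), with (A.4) for the approximation error, bounds the remaining terms as claimed. ∎

For $\hat\ell=\ell(\tilde\theta)+n_1^{-1}\sum_tw_tH_t$ we have the identity
$$\hat\ell-\ell(\theta)=\frac1{n_1}\sum_tw_tH_t^0+\frac1{n_1}\sum_tw_t(H_t-H_t^0-A_th)+\Big\{\frac1{n_1}\sum_tw_tA_th-\ell(h)\Big\}. \tag{A.7}$$

### A.3 Proof of Proposition 2.3

*First pilot.* On the first stretch, minimize $\sum_t\varrho(Y_t-q_t(\theta'))$ over the net of $\Theta$ from Lemma A.2, where $\varrho(y)=y(\alpha-1\{y\le0\})$. Call the minimizer $\check\theta$.

For bounded $x$, the excess loss $\varrho(Y_t-q_t-x)-\varrho(Y_t-q_t)$ is at most $|x|$ in absolute value. Its conditional mean is $\int_0^x\int_0^yf_t(z)\,dz\,dy\asymp x^2$. By Lemma A.1, the $\mathbb E_t^*$-mean of the excess loss of $\theta'$ is therefore of order $\|\theta'-\theta\|_2^2$, up to $O(n^{-2})$.

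By (A.1) and a union bound, the sample averages differ from the averages of these means by $\lessapprox r\|\theta'-\theta\|_2+r^2$, simultaneously over the net. Comparing $\check\theta$ with the net point nearest to $\theta$ gives $\|\check\theta-\theta\|_2\lessapprox r$.

*Refinement.* We use the minimum distance method of Yatracos (1985). For $2^j\le K_1$, put $\eta_j=2^{-j/2}n^{-1/4}$ and take an $\eta_j$-net $\mathcal N_j$ of $P_j^\perp\mathcal B$. Its log-size is at most $C2^{-j}\sqrt n\log n$. For $v,v'\in\mathcal N_j$ consider
$$\ell_{v,v'}(g)=\tfrac12\int\operatorname{sgn}(v-v')\,P_j^\perp g_1 .$$

Estimate all these functionals on the same new stretches by Lemma A.4. Use the pilot $\check\theta$, resolution $K\asymp K_1^{1/4}$, all bandwidths equal to $b=K_1^{-1/2}$, and $u=C'2^{-j}\sqrt n\log n$ with $C'$ large. The lemma applies because $b\ge n^{-1/16}$ and $uK^d/(nb)\lessapprox n^{-3/16}$.

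By (A.7), Freedman's inequality and Lemmas A.3 and A.4, each estimate has error
$$\lessapprox\sqrt{u/n}\,(1+K^{-1}b^{-1/2})+r^2+br+u/(nb)\lessapprox\eta_j .$$
A union bound makes these estimates simultaneous over $j,v,v'$.

Choose $\tilde\theta\in\Theta$ within twice these error bounds of every estimate, and within twice the first error bound of $\check\theta$. The choice can be made measurably from a countable dense subset; if there is no such point, use $\check\theta$. With probability tending to one, points near $\theta$ qualify.

On that event $\|\tilde\theta-\theta\|_2\lessapprox r$. Take $v,v'$ nearest to $P_j^\perp\phi$ and $P_j^\perp\tilde\phi$. Then $\|v-v'\|_1\le2|\ell_{v,v'}(\theta-\tilde\theta)|+2\eta_j\lessapprox\eta_j$, and the triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 2.2 and of the Upper Bound in Theorem 2.1

Take $1/(4s+2)<\gamma<\min\{\gamma_*,5/(16s+8)\}$ and set
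$$b=n^{-\gamma},\qquad K\asymp n^{-1/2}b^{-2s-1},\qquad b_j=2^{(j-J-1)/(2s)}b,\qquad u=\log^2n .$$
Since $\gamma<\gamma_*$, the ratio $K^d/(nb)$ is polynomially small. Also $K\le K_1$ and $b_0\ge cn^{-5/24-1/16}\ge n^{-1/3}$, so Lemmas A.3 and A.4 apply.

Use the pilot of Proposition 2.3 and $\ell(g)=g_0$. We have $\|Q_0h\|_1\lessapprox n^{-1/4}$ and $\|Q_jh\|_1\le\|P_{j-1}^\perp h\|_1$ for $j\ge1$. Hence
$$\sum_jb_j^s\|Q_jh\|_1\lessapprox b^sK^{-1/2}n^{-1/4}. \tag{A.8}$$
Both this bound and $K^{-1}(nb)^{-1/2}$ are of order $b^{2s+1/2}$. The other terms in the two lemmas are polynomially smaller than $n^{-1/2}$. So is the martingale term from all stretches of Lemma A.4 except the first. Thus (A.7) becomes
$$\hat\beta-\beta=\frac1{n_1}\sum_{\text{first stretch}}w_tH_t^0+o_P(n^{-1/2})+O_P\big(b^{2s+1/2}\log^Cn\big).$$

The summands are bounded martingale differences with constant conditional variance $L^2\alpha(1-\alpha)$. The martingale central limit theorem therefore applies along every sequence of laws in $\mathcal M$.

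Note that $1/(4s+1)<5/(16s+8)$. If $d<8s$, then $\gamma_*>1/(4s+1)$, and we take $\gamma$ slightly above $1/(4s+1)$. The last term is then negligible, which proves Theorem 2.2 with $\varsigma^2=L^2\alpha(1-\alpha)\lim n/n_1$. If $d\ge8s$, letting $\gamma\uparrow\gamma_*$ gives $\tau(\mathcal M)\ge\tau_*$. ∎

### A.5 Proof of the Lower Bound in Theorem 2.1

Fix a positive smooth density $f$ with bounded derivatives, finite Fisher information and $\alpha$-quantile zero, equal to a constant $c_0$ on $[-4,4]$. Let $\phi_0(x)$ be the cosine of $2\pi$ times the first coordinate of $x$.

Let $P^\delta$ be the law with independent uniform inputs, $\theta=(\delta,\phi_0)$, $q_0=0$ and independent errors of density $f$. Write $x_t=X_{t-1}$ and
$$Y_t=\phi_0(x_t)+\Delta_t+y_t,\qquad \Delta_t=\sum_{j=1}^{t-1}\delta^j\phi_0(x_{t-j}),\qquad|\Delta_t|\le2\delta .$$
Under $P^\delta$ the pairs $(x_t,y_t)$ are i.i.d. The squared Hellinger distance between $P^\delta$ and $P^0$ is at most $Cn\delta^2$. Hence $\tau(\mathcal M)\le1/2$.

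Now let $d>8s$. We construct laws with $\beta=0$ whose mixture equals $P^\delta$ up to a stopping time. We then show that stopping is unlikely by following the posterior as a measure-valued martingale, in the spirit of stochastic localization (Eldan, 2013).

**Step 1: The prior.** Fix a small $\varepsilon>0$ and put $R=n^\varepsilon$, $b=b_*$ and $K=\lceil K_*\rceil$. Let $E(x)=(E_1(x),\dots,E_N(x))'$ be the real orthonormal trigonometric basis with frequencies in $\{-K,\dots,K\}^d$. Then $nb\le N\le Cnb$, $|E_k|\le\sqrt2$ and $|E(x)|^2=N$. Set
$$\rho=b^{2s},\qquad a=n^{-1/2}R^{-3},\qquad \sigma^2=a^2\rho N\asymp R^{-6}b^{2s+1},$$
$$\delta=\sigma^2b^{-1/2}\asymp R^{-6}\delta_*,\qquad \bar\kappa=Rb^{-1/2}.$$

Let $\lambda_1,\dots,\lambda_N$ be independent Bernoulli($\rho$) variables, and define
$$U(x)=a\sum_k(\lambda_k-\rho)E_k(x),\qquad W=\max\Big\{\frac{\|U\|_\infty}\sigma,\ \frac{\sum_k\lambda_k}{\rho N}\Big\}.$$
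Since $\rho N\to\infty$, changing one coordinate changes $W$ by at most one. Bernstein's inequality on a grid of polynomial size gives $\mathbb P(W>R/4)\le e^{-cR}$.

Let $\pi_0$ be the law of $\lambda$ given $W\le R$. On this set $U$ is a combination of atoms with total weight at most $CaR\rho NK=O(R^{-2})$, by (2.2). Hence $(0,\phi_0+U)\in\Theta$.

**Step 2: The alternatives.** Let $\psi$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. Put $\chi(y)=y\psi(y)$. Given a probability measure $\pi_{t-1}$ on $\{W\le R\}$, define
$$\bar U_t(x)=\pi_{t-1}[U(x)],\qquad \kappa_t(x)=\frac{\Delta_t-\bar U_t(x)}{\operatorname{Var}_{\pi_{t-1}}U(x)}.$$
When their argument is omitted, these functions are evaluated at $x_t$. Put
$$G_t(u)=\kappa_t(u-\bar U_t)\chi'(y_t/b)-(u-\Delta_t)\{1+\kappa_t(u-\bar U_t)\}\psi'(y_t).$$
The choice of $\kappa_t$ makes $\pi_{t-1}[G_t(U(x_t))]=0$ for every $(x_t,y_t)$. Define
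$$\pi_t(\lambda)=\pi_{t-1}(\lambda)\{1+G_t(U(x_t))\}. \tag{A.9}$$

Write $\omega_i=b+1\{|y_i|\le2b\}$ and $\Xi_i=E(x_i)E(x_i)'$. Call time $t$ *regular* if the following hold:

- (a) $\pi_t(W>R/4)\le n^{-100}$.
- (b) $\pi_t[\lambda_k]\le2\rho$ for all $k$.
- (c) $|\pi_t[U(x)^2]-\sigma^2|\le\sigma^2/4$ for all $x$.
- (d) $|\pi_t[U(x)]|\le R\delta/4$ for all $x$.
- (e) $\|\sum_{i\le t}\omega_i\Xi_i\|\le RN$ and $\|\sum_{i\le t}\kappa_i\psi'(y_i)\Xi_i\|\le R\bar\kappa\sqrt{nN}$.

Time zero is regular. Let $T$ be the first time that is not. For $t>T$, set $\kappa_t=0$ and $G_t=0$.

For $t\le T$, conditions (c) and (d) and the relation $R\delta=o(\sigma)$ give $\operatorname{Var}_{\pi_{t-1}}U(x)\ge\sigma^2/2$. Hence $|\kappa_t(x)|\le\bar\kappa$. On $\{W\le R\}$ it follows that
$$|\kappa_t(U-\bar U_t)|\le Cb^s/R,\qquad |U-\Delta_t|\le2R\sigma=o(b),\qquad |G_t|\le Cb^s/R. \tag{A.10}$$
In particular (A.9) defines a probability measure.

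Under $P_\lambda$ the inputs remain independent and uniform. For $t\le T$, the conditional density of $y_t$ is $f(y_t)\{1+G_t(U(x_t))\}$. It integrates to one because $\int\chi'=\int\psi'=0$. With $u=U(x_t)$, its distribution function on $[-b,b]$ is
$$\alpha+c_0\{1+\kappa_t(u-\bar U_t)\}\{y-(u-\Delta_t)\}.$$
So the conditional $\alpha$-quantile of $Y_t$ is exactly $(\phi_0+U)(x_t)$. By (A.10), the perturbation of $f$ has Hölder norm $o(1)$. For $t>T$, let $Y_t$ equal $(\phi_0+U)(x_t)$ plus an independent error of density $f$. Thus $P_\lambda\in\mathcal M$ with $\beta=0$.

On $\{T>n\}$, the likelihood ratio of $\int P_\lambda\,d\pi_0$ to $P^\delta$ is $\sum_\lambda\pi_n(\lambda)=1$. Consequently
$$\mathrm{TV}\Big(\int P_\lambda\,d\pi_0,\ P^\delta\Big)\le P^\delta(T\le n). \tag{A.11}$$
From now on we work under $P^\delta$, with the filtration generated by the pairs $(x_t,y_t)$. Every $\pi_t[F]$ is then a martingale.

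**Step 3: A Poincaré inequality.** Let $\partial_kF$ be the difference between the values of $F$ at $\lambda_k=1$ and $\lambda_k=0$. We claim that, for $t<T$ and every $F$ on $\{0,1\}^N$,
$$\operatorname{Var}_{\pi_t}F\le C\pi_t\Big[\sum_k\lambda_k(\partial_kF)^2\Big]+n^{-90}\max_{W\le R}F^2. \tag{A.12}$$

We use Theorem 2(1) of Anari et al. (2024) in the following form. There are absolute constants $c,C>0$ with this property. Let $\nu\propto e^{\mathcal H}$ on $\{0,1\}^N$, and suppose the matrix $(\partial_j\partial_k\mathcal H(\lambda))_{j,k}$, with zero diagonal, has operator norm at most $c$ for every $\lambda$. Then
$$\operatorname{Var}_\nu F\le C\sum_k\nu[\operatorname{Var}_\nu(F\mid\lambda_{-k})]\le C\nu\Big[\sum_k\lambda_k(\partial_kF)^2\Big]. \tag{A.13}$$
The first inequality is their spectral gap bound. The second holds because the variance of a Bernoulli variable is at most its mean.

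To apply it, we extend the log-likelihood to all $\lambda$. Put $u_0=c_1/\bar\kappa$ with $c_1$ small, and
$$\zeta_i(u)=\psi(u/u_0)\{\log(1+G_i(u))-G_i(u)\},$$
with $\zeta_i=0$ outside $|u|<2u_0$. As a quadratic polynomial in $u/u_0$, $G_i$ has coefficients of order at most $c_1\sqrt{\omega_i}$. Hence $|G_i|\le1/2$ on $|u|\le2u_0$, and $|\zeta_i^{(l)}|\le C\omega_i\bar\kappa^l$ everywhere for $l\le4$.

Let $\mathcal H$ be the Bernoulli log-prior plus $\sum_{i\le t}(G_i+\zeta_i)(U(x_i))$. Since $R\sigma\le u_0$, we have $\pi_t=\nu(\cdot\mid W\le R)$.

We bound the matrix of second differences in terms of $\vartheta=a\bar\kappa\sqrt N\asymp R^{-2}$. Deleting a diagonal at most doubles an operator norm. The log-prior is linear and contributes nothing. The $G_i$ contribute $-2a^2\sum_i\kappa_i\psi'(y_i)\Xi_i$, which has norm $O(R^{-4})$ by (e).

With all functions of $x$ evaluated at $x_i$, the term $\zeta_i$ contributes the entries
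$$a^2E_jE_k\int_0^1\!\!\int_0^1\zeta_i''\big(U+a(v-\lambda_j)E_j+a(v'-\lambda_k)E_k\big)\,dv\,dv'.$$
Expand the integrand to first order around $U$ and sum over $i$. Taking the trace in (e) shows $\sum_i\omega_i\le RN$. The expansion has three parts.

1. The leading part is $a^2\sum_i\zeta_i''\Xi_i$. Its norm is at most $C\vartheta^2R$.
2. The linear part is $a^3\sum_i\zeta_i'''V_iE(x_i)'$ plus its transpose, where $V_i$ has the bounded entries $(\frac12-\lambda_j)E_j(x_i)^2$. By Cauchy–Schwarz its norm is at most $Ca^3\bar\kappa^3(N\sum_i\omega_i)^{1/2}\|\sum_i\omega_i\Xi_i\|^{1/2}\le C\vartheta^3R$.
3. The remainder has entries at most $Ca^4\bar\kappa^4\sum_i\omega_i$. Its norm is at most $C\vartheta^4R$.

All these bounds tend to zero uniformly in $\lambda$, so (A.13) holds.

Apply it to $\tilde F=F1\{W\le R/2\}$. The differences $\partial_k\tilde F$ vanish on $\{W>R\}$, and $\operatorname{Var}_\nu\tilde F\ge\nu(W\le R)\operatorname{Var}_{\pi_t}\tilde F$. The factor $\nu(W\le R)$ cancels, leaving
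$$\operatorname{Var}_{\pi_t}\tilde F\le C\pi_t\Big[\sum_k\lambda_k(\partial_k\tilde F)^2\Big].$$
On $\{W\le R/4\}$, the functions $F$ and $\tilde F$ agree, as do their differences. Condition (a) now gives (A.12).

**Step 4: Posterior increments.** Fix $t\le T$, and take variances and covariances under $\pi_{t-1}$. Put
$$S_1(x)=U(x),\qquad S_2(x)=(U(x)-\Delta_t)\{1+\kappa_t(x)(U(x)-\bar U_t(x))\}.$$
Let $\|w\|_2=1$. By (A.12), (b) and Bessel's inequality, $\operatorname{Var}\int wU\le Ca^2\rho$.

For $F=\int w\kappa_t(U-\Delta_t)(U-\bar U_t)\,dx$ we have
$$\partial_kF=a\int w\kappa_t(2U-\Delta_t-\bar U_t)E_k\,dx+O(a^2\bar\kappa).$$
On $\{W\le R\}$, Bessel's inequality gives
$$\sum_k\lambda_k(\partial_kF)^2\le Ca^2\bar\kappa^2(R^2\sigma^2+R\rho Na^2)\le Ca^2\rho .$$
Thus $\operatorname{Var}\int wS_l\le Ca^2\rho$ for $l=1,2$. Taking the supremum over $w$, we obtain for every $F$
$$\int\operatorname{Cov}(F,S_l(x))^2dx\le Ca^2\rho\operatorname{Var}F=C\frac{\sigma^2}N\operatorname{Var}F. \tag{A.14}$$

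By (A.9),
$$\pi_t[F]-\pi_{t-1}[F]=\kappa_t\chi'(y_t/b)\operatorname{Cov}(F,S_1(x_t))-\psi'(y_t)\operatorname{Cov}(F,S_2(x_t)). \tag{A.15}$$
The conditional variance of this increment is at most
$$C(\bar\kappa^2b+1)a^2\rho\operatorname{Var}F\le CR^{-4}\rho\,n^{-1}\operatorname{Var}F. \tag{A.16}$$
For $F\ge0$, its absolute value is at most $CR^{-1}\pi_{t-1}[F]$ by (A.10).

**Step 5: Stopping is unlikely.** We show that the stopped process satisfies each of (a)–(e) at all $t\le n$ with probability tending to one.

Condition (a) follows from Doob's inequality and the prior tail bound.

For (b), take $F=\lambda_k/\rho$, so that $\operatorname{Var}F\le2/\rho$. For (c), take $F=U(x)^2/\sigma^2$, so that $\operatorname{Var}F\le2R^2$. In both cases $\pi_0[F]=1+o(1)$, the increments are $O(1/R)$, and the predictable variation is $O(R^{-2})$ by (A.16). Freedman's inequality bounds the probability of a deviation of $1/8$ by $e^{-cR}$. A union bound over $k$, and over a grid of polynomial size in $x$, completes these cases.

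For (e), the mean of the first sum has norm at most $Cnb\le CN$. Its centred increments are $O(N)$, and its predictable variation is $O(nbN)=O(N^2)$. The second sum is a martingale with increments $O(\bar\kappa N)$ and predictable variation $O(\bar\kappa^2nN)$. Freedman's inequality gives failure probability at most $4Ne^{-cR}$.

Condition (d) needs a separate argument, because a large posterior mean makes $\kappa_t$ large. Put $z_t(x)=\pi_t[U(x)]/\delta$ and $c_l(x',x)=|\operatorname{Cov}(U(x'),S_l(x))|/\sigma^2$. By (c), (A.10) and (A.14),
$$c_l\le C,\qquad\int c_l(x',x)^2dx\le C/N .$$
The kernel $c_1$ is symmetric. Since $|\kappa_t(x)|\le C\delta(1+|z_{t-1}(x)|)/\sigma^2$, (A.15) gives
$$|z_t(x')-z_{t-1}(x')|\le C(1+|z_{t-1}(x_t)|)\,1\{|y_t|\le2b\}\,c_1(x',x_t)+C\sqrt b\,c_2(x',x_t).$$

Fix $p>\max(2,2/\varepsilon)$ and let $\Psi(z)=(1+z^2)^{p/2}$. Taylor's formula gives
$$\Psi(z+v)\le\Psi(z)+\Psi'(z)v+C_p\{\Psi(z)^{1-2/p}v^2+|v|^p\}.$$
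The linear term has conditional mean zero. By Young's inequality and $b/N\le1/n$, the conditional mean of $\Psi(z_t(x'))$ is at most
$$(1+C_p/n)\Psi(z_{t-1}(x'))+C_pb\int c_1(x',x)^2\,\Psi(z_{t-1}(x))\,dx .$$
Integrate over $x'$ and use the symmetry of $c_1$. For a larger $C_p$, the process $(1+C_p/n)^{-t}\int\Psi(z_t)$ is a supermartingale, and its initial value is at most two.

Hence $\max_{t\le n}\|z_t\|_p^p\le n$ with probability $1-O(1/n)$. Each $z_t$ is a trigonometric polynomial of degree at most $K$ in each variable. Nikolskii's inequality gives $\|z_t\|_\infty\le C_pN^{1/p}\|z_t\|_p\le C_pn^{2/p}\le R/4$. This is (d).

Thus $P^\delta(T\le n)\to0$. By (A.11), $\beta=0$ cannot be distinguished from $\beta=\delta\asymp n^{-\tau_*-6\varepsilon}$. Since $\varepsilon$ is arbitrarily small, Theorem 2.1 and the first part of Corollary 3.1 follow. ∎

### A.6 Proof of the Strict Improvement in Theorem 2.4

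We add a second-order correction in the spirit of Robins et al. (2008). Let $R=n^\varepsilon$ with $\varepsilon$ small. The exponents $C$ in $R^C$ depend only on $d$ and $s$. Take
$$K\asymp RK_*,\qquad b=R^{d+1}b_*,\qquad K'=2^{J'}\asymp R^{2s(d+1)+2}K_* ,$$
with $b_j$ and $u$ defined from $b$ and $K$ as in A.4. Let $A_t^-$ be $A_t$ with the smaller bandwidths $b_j^-=R^{-d-2}b_j$.

For $d>8s$ we have $K_*^{d+2}=\delta_*^{-2}<n$ and $\gamma_*<1/5$. So for small $\varepsilon$ both tunings are admissible and $K'\le K_1$. Also $K^d/(nb)\asymp1/R$, so Lemma A.4 applies to $A_t$.

Between the pilot and the final weights, insert two further stretches. The four groups of data are separated by gaps of order $\log^2n$. By the coupling of Berbee (1979), at a cost $o(1)$ in total variation we may take them from four independent copies of the process. We condition on a pilot satisfying Proposition 2.3.

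**A linear estimate of $h$.** Define the stationary moments
$$\Sigma(g,g')=\mathbb E[\bar f_t\,Z_tg\,Z_tg'],\qquad \mu(g)=\mathbb E[H_tZ_tg].$$
By Lemma A.1, $\Sigma(g,g)\asymp\|g\|_2^2$. Let $V$ be the range of $P_{J'}$, and let $\Pi$ be the $\Sigma$-orthogonal projection onto $V$. On $V$, form the sample version $\hat\Sigma$ from the first extra stretch, with $\hat f_t(b_*^{1/3})$ in place of $\bar f_t$. Form $\hat\mu$ from the second. Put $\hat h=\hat\Sigma^{-1}\hat\mu$, or zero if $\hat\Sigma$ is singular.

The summands depend on at most $m$ consecutive observations. Apply the same coupling within each residue class modulo $\lceil\log^2n\rceil$. Outside an event of probability $o(1)$, each class becomes an i.i.d. sample. For the coupled versions, $\operatorname{Var}\hat\mu(g)\lessapprox\|g\|_2^2/n$.

The summands of $\hat\Sigma$ have norm and matrix second moment $O(K'^db_*^{-1/3})$. Freedman's inequality therefore gives, with probability tending to one,
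$$\|\hat\Sigma-\Sigma\|\lessapprox b_*^{1/3}+\{K'^d/(nb_*^{1/3})\}^{1/2}\le R^Cb_*^{1/3}.$$
Condition on such a $\hat\Sigma$, and write $\hat h-h=B+\zeta$ with $B=\hat\Sigma^{-1}\mu-h$. Then $\zeta\in V$ satisfies $\mathbb E\langle g,\zeta\rangle^2\lessapprox\|g\|_2^2/n$ for every $g$.

By (A.2) and (A.3), $|\mu(g)-\Sigma(h,g)|\lessapprox rn^{-1/(2d+2)}\|g\|_2$. Moreover $r=n^{-1/4-1/(4d+4)}$ and $b_*^{1/3}\le n^{-1/(12s+6)}\le n^{-1/(4d+4)}$. Consequently
$$\|\hat\Sigma^{-1}\mu-\Pi h\|_2\lessapprox R^Cn^{-1/4-1/(2d+2)}\le K'^{-1/2}n^{-1/4}. \tag{A.17}$$
The last inequality holds for small $\varepsilon$ because $K'\le R^Cn^{1/(d+2)}$.

Next we show that $\Pi$ is bounded on $L_1$. Separate the products of $g_1$ and $g_1'$ at equal lags from the other terms of $\Sigma$. Pairs of distinct inputs have joint density at most $M^2$. Hence
$$\Sigma(g,g')=\int\varpi gg'+\Sigma'(g,g'),\qquad c\le\varpi\le C,\qquad|\Sigma'(g,g')|\le C\|g\|_1\|g'\|_1 .$$
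Let $|\ell(g)|\le\|g\|_1$, and let $v\in V$ solve $\Sigma(v,\cdot)=\ell$ on $V$. Then $\|v\|_2\le C$. Testing this equation against cell indicators gives $\|v\|_\infty\le C$. So $|\ell(\Pi g)|=|\Sigma(v,g)|\le C\|g\|_1$, as required.

Since $h-\Pi h=(I-\Pi)P_{J'}^\perp h$, Proposition 2.3 and (A.17) yield
$$\|B\|_1\lessapprox K'^{-1/2}n^{-1/4},\qquad\|B\|_2\lessapprox r. \tag{A.18}$$

**The corrected estimator.** Let $w_t$ be the weights of Lemma A.4 for $A_t$ and $\ell(g)=g_0$. With $\hat\beta$ as in (2.1), put
$$\Lambda(g)=\frac1{n_1}\sum_tw_t(A_t-A_t^-)g,\qquad \hat\beta^+=\hat\beta+\Lambda(\hat h).$$
The error $\hat\beta^+-\beta$ equals the right side of (A.7), with $A_t^-$ in the middle term, plus $\Lambda(B+\zeta)$. By Lemmas A.3 and A.4 and by (A.8), the first three terms are $\lessapprox n^{-1/2}+\delta_*/R$ in probability.

Let $\bar\Lambda$ be $\Lambda$ with each summand replaced by its $\mathbb E_t^*$-mean. By (A.3) and (A.4), for fixed $g$,
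$$|\bar\Lambda(g)|\lessapprox b^s\|g\|_1,\qquad \mathbb E\{\Lambda(g)-\bar\Lambda(g)\}^2\lessapprox\frac1n\sum_j\frac{\|Q_jg\|_2^2}{b_j^-}.$$
The first bound and (A.18) give $|\bar\Lambda(B)|\lessapprox\delta_*/R$. Since $\zeta$ is independent of $(\Lambda,\bar\Lambda)$, we also have $\mathbb E\bar\Lambda(\zeta)^2\lessapprox1/n$.

Finally, $\mathbb E\|Q_j\zeta\|_2^2\lessapprox2^{jd}/n$ for $j\le J$, and $\mathbb E\|Q_{J+1}\zeta\|_2^2\lessapprox K'^d/n$. Together with $r^2\le b_0^-$, this gives $\mathbb E\{(\Lambda-\bar\Lambda)(B+\zeta)\}^2\lessapprox R^C/n$.

Altogether $|\hat\beta^+-\beta|\lessapprox\delta_*/R+R^Cn^{-1/2}$ with probability tending to one. Since $\tau_*<1/2$, a sufficiently small $\varepsilon$ gives $\tau(\mathcal M_{\rm mix})\ge\tau_*+\varepsilon$. ∎

### A.7 Proof of the Lower Bound in Theorem 2.4

Here we use a sparse prior and a second moment calculation, as in Cai and Guo (2017). Keep $f,\phi_0,\psi,\chi,R$ and $a$ from A.5, and now set
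$$K=\lceil n^{1/(d+2)}\rceil,\qquad N=K^d,\qquad nb^{2s+1}=\sqrt N,\qquad k=\lfloor\sqrt N/R\rfloor,$$
$$\sigma^2=a^2k\asymp R^{-7}b^{2s+1},\qquad\delta=\sigma^2b^{-1/2}\asymp R^{-7}n^{-\tau^\circ}.$$
Use the stationary version of $P^\delta$, in which $\Delta_t=\sum_{j\ge1}\delta^j\phi_0(x_{t-j})$.

Draw a uniform $k$-subset $S$ of $\{1,\dots,K\}^d$ and independent signs $\xi_\omega,\xi'_\omega$. Put
$$U(x)=a\sum_{\omega\in S}\{\xi_\omega\cos(2\pi\omega'x)+\xi'_\omega\sin(2\pi\omega'x)\}.$$
Condition the prior on $\|U\|_\infty\le R\sigma$. This event has probability $1-o(1)$ by Hoeffding's inequality on a grid. The total atomic weight of $U$ is $O(akK)=O(R^{-4})$.

Let $\psi_2(y)=\psi(y/2)$ and $\kappa_t=\Delta_t/\sigma^2$, so that $|\kappa_t|\le2b^{-1/2}$. Under $P_U$, the $y_t$ are independent given the inputs, with densities $f(1+G_t^U)$. Here, with $u=U(x_t)$,
$$G_t^U(y)=\kappa_tu\,\chi'(y/b)-(1-\kappa_t\Delta_t)u\,\psi'(y)-\kappa_t(u^2-\sigma^2)\psi_2'(y).$$
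The distribution function on $[-b,b]$ is $\alpha+c_0(1+\kappa_tu)\{y-(u-\Delta_t)\}$. Also $|\kappa_tu|=o(b^s)$ and $|u-\Delta_t|=o(b)$. As in A.5, $P_U$ satisfies the assumptions with $\theta=(0,\phi_0+U)$.

These laws and $P^\delta$ are stationary. For $t\ge2$, changing $(X_i)_{i\le0}$ changes $\Delta_t$ by at most $4\delta^{t-1}$. The conditional law of $Y_t$ is Lipschitz in $\Delta_t$ in total variation, with constant $C\sigma^{-2}\le Cn$. The mixing coefficient at lag $l\ge2$ is therefore at most $Cn\delta^{l-1}$. Since $\delta\le n^{-1/3}$, all the laws belong to $\mathcal M_{\rm mix}$ for $M\ge M_0$ and large $n$.

The three terms of $G_t^U$ have disjoint supports in $y$. For two draws $U,U'$, the conditional mean of $G_t^UG_t^{U'}$ under $P^\delta$, given the earlier pairs $(x_i,y_i)$, is therefore at most $C(I_1+I_2)/n$, where
$$I_1=n\Big|\int UU'\Big|,\qquad I_2=\frac nb\Big|\int(U^2-\sigma^2)(U'^2-\sigma^2)\Big| .$$
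Conditioning successively, one plus the $\chi^2$-divergence of the mixture from $P^\delta$ is at most $\mathbb Ee^{C(I_1+I_2)}$. Removing the conditioning of the prior costs a factor $1+o(1)$. By Cauchy–Schwarz it suffices to treat $I_1$ and $I_2$ separately.

We have $I_1\le|S\cap S'|$. Comparison of the hypergeometric and binomial laws gives
$$\mathbb Ee^{CI_1}\le\exp\{(e^C-1)k^2/N\}\to1 .$$

For $I_2$, fix $S$ and a $U'$ with $\|U'\|_\infty\le R\sigma$. Then $I_2$ is the absolute value of a centred quadratic form in $2k$ signs. Its matrix $\Omega$ satisfies
$$\|\Omega\|\le nb^{-1}a^2R^2\sigma^2\le b^{2s},\qquad\|\Omega\|_F^2\le2kb^{4s}\le2nb^{6s+1}\to0 ,$$
because $b^{4s+2}\le1/n$ and $s\ge1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $\mathbb P(I_2>x)$ by $2\exp\{-c\min(x^2/\|\Omega\|_F^2,\,x/\|\Omega\|)\}$. Hence $\mathbb Ee^{CI_2}\to1$.

The $\chi^2$-divergence thus tends to zero. Since $\varepsilon$ is arbitrarily small, $\tau(\mathcal M_{\rm mix})\le\tau^\circ$. Direct calculation shows that $\tau^\circ<1/2$ exactly when $d>8s$. This completes the proofs of Theorem 2.4 and Corollary 3.1. ∎
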